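# When Is the Limit of Decoupled Training Private? Geometric Step Sizes Under the Hidden State Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Decoupled Training (DP-DT), due to Chen, Luo, Wang and Liu, raises an ADMM penalty geometrically so that its iterates converge. Its step size and its injected noise therefore vanish geometrically, while every record is used infinitely often. We ask whether the limit point is private. For DP-DT with plain gradient steps and no regularizer, which includes noisy clipped gradient descent, **it is private for every loss with clipped gradients**. We need no convexity, no continuity of the gradient and no projection. With $K$ auxiliary models, the final model is $(\varepsilon,\delta)$-differentially private with $\varepsilon=(e^{\Gamma/K}-1)\log(e/\delta)$, where $\Gamma$ is independent of the loss, of $K$ and of the number of iterations. Such a guarantee holds **if and only if the step size has bounded halving time**. The proof rests on the fact that a fixed bounded function cannot oscillate at every scale around a typical point. The constant $\Gamma$ can be exponentially large, but for smooth non-convex losses we give an explicit Rényi bound that is logarithmic in the dimension.

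## 1 Introduction

A trained neural network is usually published without its training history. The Hidden State Assumption (HSA) models this by showing the adversary only the last iterate. Composition theorems charge for every iteration, and one hopes that hiding the iterates keeps the total cost bounded. Existing guarantees of this kind have two sources.

**Contraction.** For smooth, strongly convex losses, the update forgets its past at an exponential rate (Chourasia et al., 2021; Ye and Shokri, 2022).

**Confinement.** If the iterates are projected onto a bounded set, the noise of the final steps can mask everything that happened earlier (Altschuler and Talwar, 2022; Asoodeh and Diaz, 2023; Chien and Li, 2024).

Chen et al. (2024) propose DP-DT as a route to non-convex learning, and make two claims for it. Its iterates converge, because a growing penalty shrinks the step size geometrically. Its privacy loss also converges. These claims are in tension, since an algorithm with summable step sizes never forgets its past. Moreover, each step writes on a finer scale than the one before, so the digits of the limit could record infinitely many noisy gradients. We therefore ask: *which penalty schedules keep the published model private, however long training lasts?*

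The geometric schedules do, and no others. At time $t$, the algorithm can leave a readable mark only to the extent that the gradient field oscillates at the scale of the current step. The same few gradient fields are reused in every epoch, and a bounded function has a finite budget of oscillation across scales. We show that this budget stays finite along the trajectory, even though the loss can steer the trajectory toward its roughest points.

Our contributions are the following. **(1) Time-Uniform Privacy for Arbitrary Losses:** If the step size halves every $N$ iterations, the final model has a privacy guarantee independent of the horizon, with Rényi loss $O(\alpha/K^2)$ for orders up to a constant multiple of $K$ (Theorem 7). To our knowledge, this is the first time-uniform guarantee for noisy gradient descent on general losses that uses neither contraction nor confinement. **(2) An Explicit Accountant:** For smooth losses, the cost is that of composing $O(N^2)$ steps plus a logarithmic number of halving periods (Theorem 8). **(3) Necessity:** Without a bounded halving time, no guarantee is possible (Theorem 9). Reuse of the same losses is also essential (Proposition 10), and for non-smooth losses a large constant is unavoidable (Proposition 11).

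## 2 Related Work

**Hidden State Accounting.** Feldman et al. (2018) introduced privacy amplification by iteration and the shift couplings behind it. Altschuler and Talwar (2022) obtained convergent bounds for smooth convex losses on bounded domains. For step sizes $t^{-c}$ with $0<c<1$, their bound grows as $T^c$. Chien and Li (2024) and Bravo et al. (2025) weaken the regularity requirements, and Asoodeh and Diaz (2023) allow arbitrary losses under projection. These analyses compare the diameter of the domain with the noise of the final steps, so they degenerate when that noise vanishes. On unbounded domains, the bounds of Kong and Ribero (2024) for cyclic batches grow linearly with the number of epochs. Our Theorem 8 also uses a shift coupling, but its shift predicts the future effect of a record and cancels it in advance.

**Limits of the Hidden State.** Annamalai (2024) constructs a non-convex loss for which the last iterate of constant-step DP-SGD encodes the evidence in the whole trajectory. Proposition 11 adapts this encoding idea to shrinking steps. Theorem 7 shows that, under geometric decay, no fixed loss can sustain such an encoding indefinitely.

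**Carleson Measures.** The oscillation budget of a bounded function is classical (Fefferman and Stein, 1972). Carleson conditions are known to imply quantitative absolute continuity of elliptic and parabolic measures (Fefferman et al., 1991; Hofmann and Lewis, 2001). We borrow that principle, together with Gaussian integration by parts in the style of Bismut (1984). Our process is discrete and has noise-free memory, so we prove the estimates we need directly.

## 3 Methodology

### 3.1 Preliminary

**Privacy Definitions.** Two datasets are neighbors if one record is replaced. Let $P,P'$ be the corresponding output laws. A mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon P'(E)+\delta$ for all neighbors and all Borel sets $E$. We also use the Rényi divergence $D_\alpha(P\|P')=\frac1{\alpha-1}\log\int(dP/dP')^\alpha\,dP'$.

**Notation and Threat Model.** The data form $M$ mini-batches, visited cyclically, and each is split into $K$ micro-batches. Micro-batch $(m,k)$ defines a gradient field $G_{m,k}:\mathbb R^d\to\mathbb R^d$. The initial point $\theta_0$ is independent of the data. The adversary sees only $\theta_T$, whose laws on two neighbors are $P_T$ and $P'_T$. We write $\varphi$ for the standard Gaussian density and $\|X\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|X|/s}\le2\}$.

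### 3.2 DP-DT as a Noisy Recursion

We study Algorithm 1 of Chen et al. (2024) with the identity preconditioner, no regularizer, a common penalty $\rho_t$, and constant clipping threshold $C$ and noise level $\sigma$. The multipliers $\pi_k$ start at zero. With $m=t\bmod M$, iteration $t$ computes

$$
\begin{aligned}
\theta_k^+&=\theta_t-\eta_{k,t}\big(G_{m,k}(\theta_t)+\pi_k\big),&
\pi_k^+&=\operatorname{clip}_C(\pi_k)+\rho_t(\theta_k^+-\theta_t),\\
v_k&=\rho_t(\theta_t-\theta_k^+)-\pi_k^+,&
\theta_{t+1}&=\theta_t-\eta_t\Big(\frac1K\sum_kv_k-\sigma n_t\Big).
\end{aligned}
$$

The $n_t$ are independent standard Gaussian vectors, and the effective step $\eta_t$ is a constant multiple of $1/\rho_t$. The local rate $\eta_{k,t}$ is lowered from its nominal value when necessary to ensure $|v_k|\le C$.

**Assumption 1.** *Each $G_{m,k}$ is Borel and satisfies $|G_{m,k}|\le C$. The nominal local rate is $a/\rho_t$ for some $a\in(0,\frac12]$. For some $\gamma\in(0,1)$, we have $\gamma\eta_t\le\eta_{t+1}\le\eta_t$ for all $t$.*

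The first condition holds for any network once its micro-batch gradients are clipped. The scaling $a/\rho_t$ matches the convergence theorem of Chen et al., which requires $\rho_t\eta_{k,t}<2/5$ in this setting.

**Lemma 2 (Elimination of the Multipliers).** *Let $g_t=-\frac1K\sum_kG_{t\bmod M,k}$. Under Assumption 1,*

$$
\theta_{t+1}=\theta_t+\eta_t\Big(\sum_{s=0}^tw_{t-s}\,g_s(\theta_s)+\sigma n_t\Big),\tag{1}
$$

*where $w_0=2a$ and $w_j=a(1-2a)(1-a)^{j-1}$ for $j\ge1$. The weights are nonnegative and sum to one.*

The proof is in Appendix B.1. The drifts $g_t$ are $M$-periodic in $t$ and bounded by $C$. On neighbors they differ by at most $\Delta=2C/K$. When $a=\frac12$, (1) is ordinary noisy clipped gradient descent with cyclic batches.

**Definition 3 (Halving Time).** *The schedule has halving time at most $N\in\mathbb N$ if $\eta_{t+N}\le\eta_t/2$ for all $t$.*

Periodically dividing the penalty by $\gamma$ produces such a schedule. The limit $\theta_\infty$ then exists almost surely, and we allow $T=\infty$.

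*Remark.* We cannot use the accountant of Chen et al. It obtains a contraction by holding the auxiliary models fixed as $\theta_t$ varies, although they are reset to $\theta_t$. In fact, for a constant penalty, $a=\frac12$ and linear losses, (1) gives $D_\alpha=\alpha\Delta^2E/(2M\sigma^2)$ after $E$ epochs from a fixed start, when the differing gradients are opposite vectors of norm $C$. This is unbounded in $E$.

## 4 Oscillation Analysis

### 4.1 Proof Roadmap

**Section 4.2** measures how much the drift oscillates at scale $\eta_t$, and bounds the total over all scales at a Lebesgue-typical point (Lemma 4).

**Section 4.3** deals with the main obstacle: the trajectory need not approach a Lebesgue-typical point. An entropy comparison shows that its total oscillation still has exponential tails (Lemma 5).

**Section 5.1** differentiates the output law with respect to the drift. After summation by parts, each iteration is charged only for its oscillation (Lemma 6).

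In Lemmas 4–6 we assume halving time at most $N$. We rescale the steps and drifts so that $\sigma=\sqrt2$ and $|g_t|\le C_0:=\sqrt2\,C/\sigma$, where $C/\sigma$ is the original ratio. We also fix $M$-periodic Borel perturbations $h_t$ with $|h_t|\le1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $(d,M,N,\gamma,a,C_0)$.

### 4.2 Oscillation Quantification

A rapidly varying drift acts like extra noise, so we must track its whole local distribution. We do this through its moments. Let $V=(g_0,\dots,g_{M-1},h_0,\dots,h_{M-1})$ and $R_0=2(C_0+1)$, and define

$$
\Phi(x)=\big((V(x)/R_0)^{\mathbf j}\big)_{\mathbf j\in\mathbb N_0^{2Md}}\in\ell^2 .
$$

Then $\|\Phi\|\lesssim1$. Write $\Phi_r(x)=\int\Phi(x+rz)\varphi(z)\,dz$. The oscillation at time $t$ is defined by

$$
\beta_t(x)^2=\int_{\eta_t/8}^{\eta_t/4}\int_{\mathbb R^d}e^{-|v|}\,\|\nabla\Phi_r(x+\eta_tv)\|^2\,dv\;r\,dr .
$$

**Lemma 4 (Oscillation Budget).**

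*(a) $\beta_t\lesssim1$ and $\beta_t(x+\eta_tv)\le e^{|v|/2}\beta_t(x)$.*

*(b) For $r,r'\in[\eta_t/3,\,2\eta_t/\gamma]$,*
$$
\eta_t\|\nabla\Phi_r(x+\eta_tv)\|+\|\Phi_r(x+\eta_tv)-\Phi_{r'}(x)\|\lesssim e^{|v|}\beta_t(x).
$$

*(c) If $\eta_0=1$, then $\sum_t\int e^{-|x|}\beta_t(x)^2\,dx\lesssim1$.*

*(d) For $m\in\mathbb R^d$, the number $\varphi(m-g_t(x))$ and the coordinates of $\varphi(m-g_t(x))h_t(x)$ are linear functionals of $\Phi(x)$, with norms $\lesssim e^{O(|m|)}\varphi(m)$. Also, $\varphi(m-g_t(x))\gtrsim e^{-C_0|m|}\varphi(m)$.*

The proof is in Appendix B.2. Part (c) holds because one function $\Phi$ serves for all $t$.

### 4.3 Total Oscillation Along the Trajectory

For $1\le t\le T$, put

$$
b_t=\min\big\{1,\ e^{|\theta_t-\theta_{t-1}|/\eta_t}\beta_t(\theta_t)\big\}.
$$

By Lemma 4(a,b) and the boundedness of $\Phi$,

$$
\beta_t(\theta_t)+\|\Phi_{\eta_t}(\theta_t)-\Phi_{\eta_{t-1}}(\theta_{t-1})\|\lesssim b_t.\tag{2}
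$$

**Lemma 5 (Finite Total Oscillation).** *For every finite $T$, $\big\|\sum_{t=1}^Tb_t^2\big\|_{\psi_1}\lesssim1$.*

The proof is in Appendix B.3. It builds a comparison process that first draws a Lebesgue-typical destination and then arranges its path to arrive there. This process has bounded relative entropy with respect to the true one. Hence, after any history, the true process has a fixed positive chance of meeting only a bounded amount of further oscillation.

## 5 Privacy Loss Analysis

### 5.1 Privacy Accounting for Arbitrary Losses

**Lemma 6 (Bound for the Score).** *Let $T<\infty$, and let $P^\lambda$ be the law of $\theta_T$ for the drifts $g_t+\lambda h_t$. For every Borel set $E$,*

$$
\Big|\frac{d}{d\lambda}P^\lambda(E)\Big|_{\lambda=0}\ \lesssim\ P^0(E)\log\frac{e}{P^0(E)} .
$$

The proof is in Appendix C.1. Integrating this bound between neighboring datasets gives the main theorem, which we state in the original units.

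**Theorem 7 (Privacy of the Limit Point).** *Suppose that Assumption 1 holds and the halving time is at most $N$. There is a finite $\Gamma=\Gamma(d,M,N,\gamma,a,C/\sigma)$ such that, for all $K$, all neighbors, all $T\le\infty$ and all Borel sets $E$,*

$$
\log\frac e{P'_T(E)}\le e^{\Gamma/K}\log\frac e{P_T(E)}.\tag{3}
$$

*Let $\nu=e^{\Gamma/K}-1$. Then $\theta_T$ is $(\nu\log(e/\delta),\delta)$-DP for every $\delta\in(0,1)$, and*

$$
D_\alpha(P_T\|P'_T)\le44\,\alpha\nu^2\qquad\text{for }1<\alpha\le\frac1{2\nu}.
$$

The proof is in Appendix C.2. The constant contains no regularity parameter of the loss, so the theorem covers the discontinuous gradients of ReLU networks.

### 5.2 Explicit Accounting for Smooth Losses

**Theorem 8 (Explicit Rényi Bound).** *In the setting of Theorem 7, suppose that every $G_{m,k}$ is $L$-Lipschitz on both datasets. Then for all $\alpha>1$ and $T\le\infty$,*

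$$
D_\alpha(P_T\|P'_T)\le\frac{4\alpha C^2}{K^2\sigma^2}\,(\tau+10N^2),
$$

*where*

$$
\tau=N\Big\lceil\log_2\max\Big\{1,\ 20N^{3/2}L\eta_0\Big(\alpha+\frac{\sigma\sqrt d}{C}\Big)\Big\}\Big\rceil .
$$

The proof is in Appendix C.3. Clipping is nonexpansive, so the theorem applies to every $L$-smooth loss.

### 5.3 Necessity of the Conditions

**Theorem 9 (Slower Schedules Are Not Private).** *Suppose that Assumption 1 holds and the schedule has no finite halving time. Fix any $d,M,K,C,\sigma,a$, any $\varepsilon<\infty$ and any $\delta<1$. Then there are neighbors with smooth losses, and a finite $T$, for which $\theta_T$ violates $(\varepsilon,\delta)$-DP.*

Theorems 7 and 9 characterize the schedules that admit a guarantee uniform over losses and horizons. In particular, every polynomial schedule fails, even a summable one.

The next result explains why per-step bounds on norms and sensitivities cannot by themselves yield Theorem 7.

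**Proposition 10 (Changing Losses Leak Everything).** *Let $d=1$, $a=\frac12$, $\theta_0=0$ and $\eta_t=\gamma^t$. For each $A\in(0,1]$ there are smooth, non-periodic drifts with $|g_t|\le A$ for which the law of $\theta_\infty$ in (1) is singular to its law under zero drift.*

Finally, a fixed rough loss can imitate changing losses for a long time.

**Proposition 11 (The Constant Can Be Exponential).** *Let $d=M=N=1$, $a=\frac12$ and $\gamma=\frac14$. For all sufficiently large $C/\sigma$, any $\Gamma$ for which Theorem 7 holds satisfies $\Gamma\ge\exp\big(C^2/(20000\,\sigma^2)\big)$.*

The proofs are in Appendices C.4–C.6.

## 6 Discussion and Future Work

Theorem 7 identifies when privacy loss stays bounded, but it is not a numerical accountant. We have not evaluated $\Gamma$, and its best dependence on the dimension and the halving time is open. Theorem 8 is the result to use for noise calibration. Neither theorem makes a claim about utility.

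Our analysis includes the noise-free multipliers and the cyclic batches of DP-DT. It does not include RMSProp, proximal weight decay or a varying clipping threshold, and it uses the gradient bound to keep the adaptive local rate inactive. It therefore does not certify the experimental privacy values of Chen et al. Preconditioning is a natural next case, since its hidden state might let a fixed loss behave like the changing losses of Proposition 10.

## 7 Conclusion

The geometric penalty schedule that makes DP-DT converge also makes its limit private, for every loss with clipped gradients. Bounded halving time is exactly the condition required. The guarantee comes from reusing the same losses, which limits the information that training can write into ever finer digits of the model.

## Appendix A. Notation

We write $(w*u)_t=\sum_{s\le t}w_{t-s}u_s$. This convolution has operator norm at most one on $\ell^2$. The weight with which the drift evaluated at time $s$ enters $\theta_T-\theta_t$ is

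$$
c_{t,s}=\sum_{j=\max(s,t)}^{T-1}\eta_jw_{j-s}.
$$

For $s\ge t$ we have $c_{t,s}\le\eta_s$, and for $s<t$ we have $c_{t,s}\le\eta_t(1-a)^{t-s}$. If the halving time is at most $N$ and $q=\max\{1-a,2^{-1/N}\}$, then

$$
c_{t,s}\le2\eta_t\,q^{|s-t|},\qquad\sum_sc_{t,s}\le\sum_{j\ge t}\eta_j\le2N\eta_t.\tag{4}
$$

## Appendix B. Oscillation Analysis

### B.1 Proof of Lemma 2

Suppose that $|\pi_k|\le C$, and write $G=G_{m,k}(\theta_t)$. At the nominal rate,

$$
\pi_k^+=(1-a)\pi_k-aG,\qquad v_k=2aG-(1-2a)\pi_k .
$$

Both are convex combinations of vectors of norm at most $C$. By induction, the multipliers are never clipped and the rate is never lowered. Solving the first recursion and substituting into the second gives (1). ∎

### B.2 Proof of Lemma 4

*(a)* The first claim follows from $\|\nabla\Phi_r\|\lesssim1/r$. The second follows from $e^{-|u-v|}\le e^{|v|}e^{-|u|}$.

*(b)* For $u\in[\eta_t/8,\eta_t/4]$, write $\Phi_r=k*\Phi_u$, where $k$ is the Gaussian kernel of variance $r^2-u^2\asymp\eta_t^2$. Then

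$$
\nabla\Phi_r=k*\nabla\Phi_u,\qquad\partial_r\Phi_r=r\sum_i\partial_ik*\partial_i\Phi_u,
$$

and $k(y)+\eta_t|\nabla k(y)|\lesssim\eta_t^{-d}e^{-|y|/\eta_t}$. Cauchy–Schwarz and averaging over $u$ give

$$
\eta_t\big(\|\nabla\Phi_r(x)\|+\|\partial_r\Phi_r(x)\|\big)\lesssim\beta_t(x).
$$

Now integrate along the segment from $(x,r')$ to $(x+\eta_tv,r)$ and use (a).

*(c)* Let $W(y)=\exp(-\frac12\sqrt{1+|y|^2})$, whose Laplacian satisfies $|\nabla^2W|\lesssim W$. The heat equation gives

$$
\frac d{dr}\int\|\Phi_r\|^2W=r\int\|\Phi_r\|^2\,\nabla^2W-2r\int\|\nabla\Phi_r\|^2W .
$$

Since $\Phi$ is bounded, $\int_0^1\int\|\nabla\Phi_r\|^2W\,dy\,r\,dr\lesssim1$. For $\eta_t\le1$ we have $\int e^{-|y-\eta_tv|-|v|}dv\lesssim W(y)$. Each $r$ belongs to $[\eta_t/8,\eta_t/4]$ for at most $2N$ indices $t$. Summing over $t$ proves (c).

*(d)* Let $F(v)=\sum_{\mathbf j}F_{\mathbf j}v^{\mathbf j}$ be entire with real coefficients. Then $F(V(x))$ is the inner product of $\Phi(x)$ with $(F_{\mathbf j}R_0^{|\mathbf j|})_{\mathbf j}$. By Parseval's identity, this sequence has norm at most the maximum of $|F|$ on the torus $|v_i|=R_0$. Apply this to $\varphi(m-g)=\varphi(m)\exp(m\cdot g-g\cdot g/2)$ and to its products with the coordinates of $h$. The same formula gives the lower bound. ∎

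### B.3 Proof of Lemma 5

It suffices to find constants $B\lesssim1$ and $p\gtrsim1$ such that, for every $n$,

$$
\mathbb P\Big(\sum_{t=n+1}^Tb_t^2\le B\ \Big|\ \theta_0,\dots,\theta_n\Big)\ge p.\tag{5}
$$

Indeed, restart the sum each time it exceeds $B$. Since $b_t\le1$, (5) gives $\mathbb P(\sum_tb_t^2>k(B+1))\le(1-p)^k$ for all $k$.

Condition on the history. After reindexing time and translating and dilating space, we may assume $n=0$, $\theta_0=0$ and $\eta_0=1$. The definitions of $\beta_t$ and $b_t$ are invariant under these changes. The drifts already evaluated contribute a deterministic vector $o_t$ to the bracket in (1), with $|o_t|\le C_0$. The remaining drifts have indices $s\ge1$.

**1. Splitting the noise.** Let $r_0=0$ and $r_t=\eta_t/3$ for $t\ge1$. Take independent standard Gaussian vectors $\xi_t,Z_t$ for $1\le t\le T$, and an independent $X\sim\mathcal N(0,I/2)$. We represent the noise for $0\le t<T$ as

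$$
\sqrt2\,n_t=(w*\xi)_t+\frac{r_{t+1}Z_{t+1}-r_tZ_t}{\eta_t}+X\mathbf 1_{t=0}+\chi_t .
$$

The first three sequences have covariance operators bounded by $I$, $\frac49I$ and $\frac12I$. Their sum is below $2I$, so a suitable independent centered Gaussian sequence $\chi$ exists.

Define the messages $m_t=g_t(\theta_t)+\xi_t$ for $1\le t\le T$. Then $\theta_t=y_t+r_tZ_t$, where

$$
y_t=X+\sum_{j<t}\eta_j\big(o_j+\chi_j+(w*m)_j\big).
$$

Let $Q$ be the law of $(\chi,X,m,Z)$, let $p_X$ be the density of $X$, and set

$$
\kappa_t(m\mid y)=\int\varphi\big(m-g_t(y+r_tz)\big)\varphi(z)\,dz .
$$

Given $\chi$, the density of $(X,m)$ under $Q$ is $p_X(X)\prod_t\kappa_t(m_t\mid y_t)$. Given $(\chi,X,m)$, the $Z_t$ are independent, with densities $\lesssim e^{O(|m_t|)}\varphi$ by Lemma 4(d).

**2. The comparison law.** Put $x=y_T$ and

$$
e_t=\sum_{j=t}^{T-1}\eta_j(o_j+\chi_j)+\sum_{s\ge1}c_{t,s}m_s .
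$$

Then $y_t=x-e_t$ and $X=x-e_0$. For fixed $(\chi,m)$, the change from $X$ to $x$ is a translation.

Define a law $R$ as follows. The sequence $\chi$ keeps its law. Independently, $x$ has density $\omega(x)\propto e^{-|x|}$. Given $(\chi,x)$, the messages are independent with densities $\kappa_t(\cdot\mid x)$. Finally, $Z$ has the same conditional law given $(\chi,X,m)$ as under $Q$.

Under $R$, given $x$, each message is a bounded vector plus a standard Gaussian vector. By (4), each of

$$
|m_t|,\qquad|e_t|/\eta_t,\qquad|Z_t|,\qquad|\theta_t-x|/\eta_t
$$

therefore has exponential moments of every fixed order, bounded uniformly in $x$ and $t$.

Let $B_t=\int\beta_t^2\,\omega$, so that $\sum_tB_t\lesssim1$ by Lemma 4(c). Lemma 4(a) and these moments give $\mathbb E_Rb_t^2\lesssim B_t$ for $t\ge2$. Hence

$$
\mathbb E_R\sum_tb_t^2\lesssim1.\tag{6}
$$

**3. Relative entropy.** With $u_t=\kappa_t(m_t\mid x-e_t)/\kappa_t(m_t\mid x)$,

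$$
\mathrm{KL}(R\|Q)=\mathbb E_R\log\frac{\omega(x)}{p_X(x-e_0)}+\sum_t\mathbb E_R[-\log u_t].
$$

The first term is $O(1)$. For the others, use $-\log u\le(1-u)+(1-u)^2/u$. By Lemma 4(b,d),

$$
(1-u_t)^2/u_t\lesssim e^{O(|m_t|+|e_t|/\eta_t)}\beta_t(x)^2,
$$

whose expectation is $O(B_t)$. It remains to bound $\sum_t|\mathbb E_Ru_t-1|$. These terms need not vanish, because $e_t$ depends on $m_t$.

**4. The first-order terms.** Fix $t$. Write $c=c_{t,t}\le\eta_t$ and $e_t=cm_t+e'_t$. Given $x$, the vector $e'_t$ is independent of $m_t$. Define

$$
\Psi_m(y,x)=\mathbb E_R\big[\kappa_t(m\mid y-e'_t)\,\big|\,x\big],\qquad\text{so that}\quad\int\Psi_m(y,x)\,dm=1 .
$$

We have $\mathbb E_Ru_t=\iint\omega(x)\Psi_m(x-cm,x)\,dx\,dm$. Substituting $y=x-cm$ gives

$$
\begin{aligned}
\mathbb E_Ru_t-1={}&\iint[\omega(y+cm)-\omega(y)]\,\Psi_m(y,y+cm)\,dy\,dm\\
&+\iint\omega(y)\,[\Psi_m(y,y+cm)-\Psi_m(y,y)]\,dy\,dm .
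\end{aligned}\tag{7}
$$

The first integral is $O(\eta_t)$, since $|\omega(y+cm)-\omega(y)|\le c|m|e^{|m|}\omega(y)$ and $\Psi_m\lesssim e^{O(|m|)}\varphi(m)$.

For the second integral, change the law of $m_s$ from $\kappa_s(\cdot\mid y)$ to $\kappa_s(\cdot\mid y+cm)$, one index $s\ne t$ at a time. The difference of these densities has integral zero. By Lemma 4(d), its absolute value is

$$
\lesssim e^{O(|m_s|)}\varphi(m_s)\,\delta_s,\qquad\delta_s=\|\Phi_{r_s}(y+cm)-\Phi_{r_s}(y)\| .
$$

Now average $\kappa_t(m\mid y-e'_t)$ over all variables except $m_s$. The moment bounds of Step 2 hold for either choice of each message law. By Lemma 4(b,d) and (4), the average differs from its value at $m_s=0$ by

$$
\lesssim q^{|s-t|}e^{O(|m|+|m_s|)}\varphi(m)\beta_t(y).
$$

Summing the replacements yields

$$
|\Psi_m(y,y+cm)-\Psi_m(y,y)|\lesssim e^{O(|m|)}\varphi(m)\,\beta_t(y)\sum_sq^{|s-t|}\delta_s .
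$$

Let $[s,t]$ denote the integers between $s$ and $t$, in either order. Lemma 4(b) gives

$$
\delta_s\lesssim e^{|m|}\sum_{j\in[s,t]}\big(\beta_j(y)+\beta_j(y+cm)\big).
$$

For $s<t$ this is immediate, since $c\le\eta_s$. For $s>t$, pass through the scales $r_s,r_{s-1},\dots,r_t$ at both points, and compare the two points at scale $r_t$.

Using $\omega(y)\le e^{|m|}\omega(y+cm)$ and $2uv\le u^2+v^2$, the second integral in (7) has absolute value

$$
\lesssim\sum_sq^{|s-t|}\sum_{j\in[s,t]}(B_t+B_j).
$$

Its sum over $t$ is $\lesssim\sum_{k\ge0}(k+1)q^k\sum_jB_j\lesssim1$. Thus $\mathrm{KL}(R\|Q)\lesssim1$.

**5. Conclusion.** By (6), the event $A=\{\sum_tb_t^2\le B\}$ has $R(A)\ge\frac12$ for some $B\lesssim1$. Data processing gives $\mathrm{KL}(R\|Q)\ge R(A)\log(1/Q(A))-\log2$. Hence $Q(A)\gtrsim1$, which is (5). ∎

## Appendix C. Privacy Loss Analysis

### C.1 Proof of Lemma 6

Here we use a simpler splitting, $\sqrt2\,n_t=z_t+(w*\xi)_t+\chi_t$. The $z_t,\xi_t$ are independent standard Gaussian vectors, and $\chi$ is an independent Gaussian sequence. With $m_t=g_t(\theta_t)+\xi_t$,

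$$
\theta_{t+1}=\theta_t+\eta_t\big((w*m)_t+\chi_t+z_t\big).
$$

Let $\mathcal F_t$ be generated by $\theta_0$, all of $\chi$, and $(z_s,\xi_s)_{s<t}$. Write $\mathbb E_t$ for the corresponding conditional expectation. Set $b_s=0$ and $\mathcal F_s=\mathcal F_T$ for $s>T$.

**Lemma 12 (Concentration With a Delay).** *Let $j\ge1$. Suppose that, for $1\le t<T$, the variable $D_t$ is $\mathcal F_{t+j}$-measurable and*

$$
\mathbb E_{t-1}\big[D_t^2e^{|D_t|}\big]\lesssim j\,\mathbb E_{t-1}\sum_{s=t}^{t+j}b_s^2.\tag{8}
$$

*Then $\|\sum_t(D_t-\mathbb E_{t-1}D_t)\|_{\psi_1}\lesssim j^2$.*

*Proof.* Let $W_t=\sum_{s=t}^{t+j}b_s^2\le j+1$, and write the bound in (8) as $A\,\mathbb E_{t-1}W_t$ with $A\lesssim j$. Put $\bar D_t=D_t-\mathbb E_{t-1}D_t$. If $|\mu|\le1$ and $2\mu^2A(j+1)\le1$, then

$$
\mathbb E_{t-1}e^{\mu\bar D_t}\le e^{\mu^2A\,\mathbb E_{t-1}W_t},\qquad
\mathbb E_{t-1}e^{-2\mu^2AW_t}\le e^{-\mu^2A\,\mathbb E_{t-1}W_t}.
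$$

These follow from Taylor's formula and from $e^{-x}\le1-x/2$ on $[0,1]$. By Cauchy–Schwarz, $\mathbb E_{t-1}\exp(\mu\bar D_t/2-\mu^2AW_t)\le1$.

Let $S$ be the sum of $\bar D_t$ over one residue class modulo $j+1$. The blocks $[t,t+j]$ in this class are disjoint, so we can iterate the last inequality. Another use of Cauchy–Schwarz gives

$$
\mathbb Ee^{\mu S/4}\le\Big(\mathbb Ee^{\mu^2A\sum_sb_s^2}\Big)^{1/2}.
$$

By Lemma 5, this is at most $\sqrt2$ when $|\mu|$ is a small constant divided by $j$. Hence $\|S\|_{\psi_1}\lesssim j$. Sum over the $j+1$ classes. ∎

We now prove Lemma 6.

**1. Summation by parts.** Let $f=\mathbf 1_E(\theta_T)$ and $f_t=\mathbb E_tf$. Define

$$
\zeta_t=z_t/\eta_t,\qquad H_t=\sum_sc_{t,s}h_s(\theta_s).
$$

Then $H_T=0$, and $H_t-H_{t+1}=\eta_t\sum_{s\le t}w_{t-s}h_s(\theta_s)$ is $\mathcal F_t$-measurable. Differentiating the Gaussian density of the path, given $(\theta_0,\chi,\xi)$, shows that the required derivative is

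$$
I=\sum_{t<T}\mathbb E\big[(f-f_t)\langle H_t-H_{t+1},\zeta_t\rangle\big].
$$

Subtracting $f_t$ is harmless because $\mathbb E_t\zeta_t=0$. Rearranging,

$$
\begin{aligned}
I={}&\mathbb E[(f-f_0)\langle H_0,\zeta_0\rangle]-\sum_{t=1}^{T-1}\mathbb E[(f-f_{t-1})\langle H_t,\zeta_{t-1}-\zeta_t\rangle]\\
&-\sum_{t=1}^{T-1}\mathbb E[(f_t-f_{t-1})\langle H_t,\zeta_t\rangle].
\end{aligned}\tag{9}
$$

We show that each of the three parts equals $\mathbb E[fS]$ for some $S$ with $\|S\|_{\psi_1}\lesssim1$. For the first part, take $S=\langle H_0,\zeta_0\rangle-\mathbb E_0\langle H_0,\zeta_0\rangle$ and use $|\langle H_0,\zeta_0\rangle|\le2N|z_0|$.

**2. The second part.** Fix $t$ and set

$$
r=(\eta_{t-1}^{-2}+\eta_t^{-2})^{-1/2},\qquad Z=r(\zeta_{t-1}-\zeta_t),\qquad Y=\eta_{t-1}z_{t-1}+\eta_tz_t .
$$

Then $r\in[\eta_t/\sqrt2,\eta_t]$, and $Z$ is a standard Gaussian vector independent of $Y$. Moreover $\theta_t=y+rZ$, where $y$ is determined by $\mathcal F_{t-1}$, $\xi_{t-1}$ and $Y$.

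Let $\mathcal G$ be generated by $\theta_0,\chi,Y,m_t$, the $z_s$ with $s\notin\{t-1,t\}$, and the $\xi_s$ with $s\ne t$. Every iterate except $\theta_t$ is $\mathcal G$-measurable, and so is $f-f_{t-1}$. Given $\mathcal G$, the density of $Z$ is proportional to $\varphi(z)\varphi(m_t-g_t(y+rz))$. Define

$$
J_t=\mathbb E[Z\mid\mathcal G],\qquad J'_t=\mathbb E[\langle h_t(\theta_t),Z\rangle\mid\mathcal G],\qquad W=|J_t|+|J'_t| .
$$

These are functions of $(y,m_t)$ and so are $\mathcal F_{t+1}$-measurable. Since $\int z_i\Phi(y+rz)\varphi(z)\,dz=r\,\partial_i\Phi_r(y)$, Lemma 4(b,d) gives

$$
W\lesssim e^{O(|\xi_t|)}\beta_t(y).
$$

We also have $W\le2\,\mathbb E[|Z|\mid\mathcal G]$. Use the first bound for $W^2$ and the second for $e^{O(W)}$. Cauchy–Schwarz and Jensen's inequality give

$$
\mathbb E\big[W^2e^{O(W)}\mid\mathcal F_{t-1},y\big]\lesssim\beta_t(y)^2\lesssim\mathbb E[b_t^2\mid\mathcal F_{t-1},y].\tag{10}
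$$

The last step uses $\beta_t(\theta_t)\ge e^{-|Z|/2}\beta_t(y)$ and (2).

In (9), we may replace $\langle H_t,\zeta_{t-1}-\zeta_t\rangle$ by its conditional expectation given $\mathcal G$, which is

$$
X_t=\frac{c_{t,t}}rJ'_t+\sum_{s\ne t}\frac{c_{t,s}}r\langle h_s(\theta_s),J_t\rangle .
$$

The second sum in (9) thus equals $\mathbb E[f\sum_t(X_t-\mathbb E_{t-1}X_t)]$.

Write $X_t=\sum_{j\ge1}q^jD_{t,j}$, assigning the terms with $s\le t+1$ to $j=1$ and each later term to $j=s-t$. Then $D_{t,j}$ is $\mathcal F_{t+j}$-measurable, and $|D_{t,j}|\lesssim W$ by (4). By (10), Lemma 12 applies for each $j$. The total $\psi_1$ norm is $\lesssim\sum_jq^jj^2\lesssim1$.

**3. The third part.** The last sum in (9) equals $\mathbb E[f\sum_t(U_t-\mathbb E_{t-1}U_t)]$, where

$$
U_t=\mathbb E_t\langle H_t,\zeta_t\rangle=\sum_{j=1}^{T-1-t}\frac{c_{t,t+j}}{\eta_t}U_{t,j},\qquad U_{t,j}=\mathbb E_t\langle h_{t+j}(\theta_{t+j}),z_t\rangle .
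$$

Clearly $|U_{t,j}|\le\sqrt d$. Put $s=t+j$. Given $\mathcal F_{s-1}$, the iterate $\theta_s$ is Gaussian with some mean $\mu_s$ and covariance $r^2I$, where $r=\eta_{s-1}\sqrt{1+w_0^2}$. This $r$ lies in the range of Lemma 4(b) at time $s$. As in (10), $\beta_s(\mu_s)^2\lesssim\mathbb E_{s-1}b_s^2$.

Let $h_{s,r}$ denote $h_s$ smoothed at scale $r$. Its coordinates are $R_0$ times coordinates of $\Phi_r$. If $j=1$, Gaussian integration by parts gives

$$
|U_{t,1}|=\eta_t|\operatorname{div}h_{s,r}(\mu_s)|\lesssim\beta_s(\mu_s).
$$

If $j\ge2$, then $z_t$ is $\mathcal F_{s-1}$-measurable, so

$$
U_{t,j}=\mathbb E_t\big\langle h_{s,r}(\mu_s)-h_{s,\eta_t}(\theta_t),\,z_t\big\rangle .
$$

By Lemma 4(b) and (2), the difference in this expression has norm

$$
\lesssim e^{|\theta_s-\mu_s|/\eta_s}\beta_s(\mu_s)+\sum_{i=t+1}^sb_i .
$$

In both cases, $U_{t,j}^2\lesssim j\,\mathbb E_t\sum_{i=t+1}^{t+j}b_i^2$. Lemma 12 therefore applies to $q^{-j}(c_{t,t+j}/\eta_t)U_{t,j}$, and the total $\psi_1$ norm is again $O(1)$.

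**4. Conclusion.** We have shown that $I=\mathbb E[fS]$, where $\mathbb Ee^{|S|/\Lambda}\le2$ for some $\Lambda\lesssim1$. Jensen's inequality, conditionally on $\{f=1\}$, gives $|I|\le\Lambda P^0(E)\log(2/P^0(E))$. ∎

### C.2 Proof of Theorem 7

Let $T<\infty$. After normalization, neighboring drifts are the endpoints of a segment $g+\lambda h$ with $|h_t|\le1$ and $0\le\lambda\le2C_0/K$. All drifts on this segment are bounded by $C_0$, and the laws $P^\lambda$ have the same null sets. For a non-null $E$, apply Lemma 6 at each point of the segment. It shows that $\lambda\mapsto\log\log(e/P^\lambda(E))$ has derivative $O(1)$, which proves (3).

To pass to the limit, write (3) as $P_T(E)\le F(P'_T(E))$, where $F(u)=e(u/e)^{\exp(-\Gamma/K)}$ is continuous and increasing. For open $U$, weak convergence gives $P_\infty(U)\le F(P'_\infty(\overline U))$. Shrinking $U$ to a compact set and using inner regularity proves (3) for $T=\infty$.

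Drop the subscript $T$. If $P(E)\ge\delta$, then (3) gives $\log(P(E)/P'(E))\le\nu\log(e/\delta)$. This proves the DP claim.

By (3) and symmetry, $P$ and $P'$ are equivalent. Let $\ell=\log(dP/dP')$. For $y>0$ and $E=\{\ell>y\}$, we have $P'(E)\le e^{-y}P(E)$, so (3) forces $P(E)\le e^{1-y/\nu}$. The symmetric argument applies to $\{\ell<-y\}$. Therefore

$$
P'(|\ell|>y)\le2e^{1-y/\nu}.
$$

Comparing power series gives $e^{\alpha\ell}-1-\alpha(e^\ell-1)\le\frac12\alpha(\alpha-1)\ell^2e^{\alpha|\ell|}$. For $\alpha\le1/(2\nu)$, integrating the tail bound gives $\mathbb E_{P'}[\ell^2e^{\alpha|\ell|}]\le32e\nu^2$. Since $\mathbb E_{P'}e^\ell=1$, we obtain $D_\alpha\le16e\,\alpha\nu^2\le44\alpha\nu^2$. ∎

### C.3 Proof of Theorem 8

Let $T<\infty$ and work in the original units. Put $h_t=g'_t-g_t$, which is bounded by $\Delta$ and is $(L\Delta/C)$-Lipschitz. Define $d_t=0$ for $t\le\tau$, and

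$$
d_t=-\sum_sc_{t,s}\,h_s\big(\theta_{\min(s,t-1)}\big)\qquad(\tau<t\le T).
$$

Then $|d_t|\le2N\eta_t\Delta$ and $d_T=0$. The process $\theta_t+d_t$ solves (1) with drifts $g'$ and noise $n_t+u_t$, where

$$
\sigma u_t=\frac{d_{t+1}-d_t}{\eta_t}-\sum_{s\le t}w_{t-s}\big(g'_s(\theta_s+d_s)-g_s(\theta_s)\big).
$$

Each $u_t$ is determined by $\theta_0,\dots,\theta_t$. We have $\sigma|u_t|\le\Delta$ for $t<\tau$, and $\sigma|u_\tau|\le3N\Delta$. For $t>\tau$, the definition of $c_{t,s}$ gives

$$
\sigma u_t=-\sum_{s\ge t}\frac{c_{t,s}}{\eta_t}\big(h_s(\theta_t)-h_s(\theta_{t-1})\big)-\sum_{s\le t}w_{t-s}\big(g'_s(\theta_s+d_s)-g'_s(\theta_s)\big).
$$

Consequently,

$$
\sigma|u_t|\le2NL\Delta\Big(\eta_{t-1}+\frac\sigma C\eta_{t-1}|n_{t-1}|+\sum_{\tau<s\le t}w_{t-s}\eta_s\Big).
$$

Let $\mathcal V=\sum_{t<T}|u_t|^2$ and $S=\sum_{t\ge\tau}\eta_t^2\le2N\eta_\tau^2$. Squaring and summing,

$$
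\mathcal V\le\frac{\Delta^2}{\sigma^2}\big(\tau+9N^2+24N^2L^2S\big)+\frac{12N^2L^2\Delta^2}{C^2}\sum_{t\ge\tau}\eta_t^2|n_t|^2 .
$$

Under the probability measure with density $\exp(-\sum_t\langle u_t,n_t\rangle-\mathcal V/2)$, the vectors $n_t+u_t$ are independent standard Gaussians. Since $d_T=0$, the law of $\theta_T$ under this measure is $P'_T$. Data processing and Cauchy–Schwarz give

$$
e^{(\alpha-1)D_\alpha}\le\mathbb E\,e^{(\alpha-1)(\sum_t\langle u_t,n_t\rangle+\mathcal V/2)}\le\big(\mathbb E\,e^{(\alpha-1)(2\alpha-1)\mathcal V}\big)^{1/2}.
$$

Our choice of $\tau$ ensures $20N^{3/2}L\eta_\tau(\alpha+\sigma\sqrt d/C)\le1$. Since $\Delta\le2C$, the coefficient of each $|n_t|^2$ in the exponent is at most $96\alpha^2N^2L^2\eta_\tau^2\le\frac14$. Using $\mathbb Ee^{x|n_t|^2}\le e^{2xd}$ for $0\le x\le\frac14$, we obtain

$$
D_\alpha\le\frac{\alpha\Delta^2}{\sigma^2}\Big(\tau+9N^2+24N^2L^2S\Big(1+\frac{\sigma^2d}{C^2}\Big)\Big)\le\frac{\alpha\Delta^2}{\sigma^2}(\tau+10N^2).
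$$

The case $T=\infty$ follows because Rényi divergence on $\mathbb R^d$ is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). ∎

### C.4 Proof of Theorem 9

For every integer $B$ there is an $n$ with $\eta_{n+B}>\eta_n/2$. Put $\ell=\eta_n\sqrt B$ and use only the first coordinate. Let all gradients vanish except in one micro-batch of mini-batch $0$. There, take $G(x)=C\sin(x/\ell)$ on the first dataset and $G(x)=C\cos(x/\ell)$ on its neighbor. In this proof, implied constants may depend on all the fixed parameters, but not on $B$ or $n$.

Take $c_{t,s}$ with infinite horizon, and define $\tilde\theta_t=\theta_t+\sum_{s<t}c_{t,s}g_s(\theta_s)$. Then

$$
\tilde\theta_{t+1}=\tilde\theta_t+c_{t,t}g_t(\theta_t)+\eta_t\sigma n_t,\qquad|\tilde\theta_t-\theta_t|=O(\eta_t),\qquad2a\eta_t\le c_{t,t}\le\eta_t .
$$

For $n\le t<n+B$, Taylor's formula on the first dataset gives

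$$
\mathbb E\cos\frac{\tilde\theta_{t+1}}\ell-\mathbb E\cos\frac{\tilde\theta_t}\ell=\mathbf 1_{M\mid t}\,\frac{Cc_{t,t}}{K\ell}\,\mathbb E\sin^2\frac{\theta_t}\ell+O(1/B).
$$

Sum over this window. The left side telescopes, and $c_{t,t}/\ell\ge a/\sqrt B$. Hence the average of $\mathbb E\sin^2(\theta_t/\ell)$ over the multiples of $M$ in the window is $O(B^{-1/2})$. On the neighbor, the same argument with $-\sin$ in place of $\cos$ bounds the average of $\mathbb E\cos^2(\theta'_t/\ell)$.

At some common time $T$, both expectations are therefore $O(B^{-1/2})$. For $E=\{x:\sin^2(x/\ell)\le\frac12\}$, we get $P_T(E)\to1$ and $P'_T(E)\to0$ as $B\to\infty$. ∎

### C.5 Proof of Proposition 10

Let $g_t(x)=-A\sin(x/\eta_t)$ when $t$ is a perfect square, and $g_t=0$ otherwise. We also allow $A=0$. For $j\ge2$, set $U_j=\theta_{j^2}/\eta_{j^2}$ and

$$
Y_j=\cos\Big(U_j-A\sin U_j+\sigma\sum_{i=0}^{j-1}\gamma^in_{j^2+i}\Big).
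$$

Then $\mathbb E|Y_j-\cos(\theta_\infty/\eta_{j^2})|=O(\gamma^j)$.

Given the path up to time $j^2-j$, the variable $U_j$ is Gaussian with variance at least $\sigma^2\gamma^{-2j}$. Its law modulo $2\pi$ thus tends to the uniform law, uniformly over histories. So the conditional mean of $Y_j$ tends uniformly to

$$
\mu(A)=e^{-\sigma^2/(2(1-\gamma^2))}\,\frac1{2\pi}\int_0^{2\pi}\sin u\,\sin(A\sin u)\,du .
$$

The variable $Y_j$ is determined by the path up to time $(j+1)^2-(j+1)$. After subtracting their conditional means, the $Y_j$ are therefore bounded martingale differences. It follows that $J^{-1}\sum_{j\le J}\cos(\theta_\infty/\eta_{j^2})\to\mu(A)$ almost surely. Since $\mu(0)=0$ and $\mu(A)>0$ for $0<A\le1$, the two laws are mutually singular. ∎

### C.6 Proof of Proposition 11

Let $\eta_t=4^{-t}$, $\theta_0=0$ and $K\ge64$. For a word $u\in\{-1,1\}^t$, define

$$
p_u=\frac C4\sum_{i<t}u_i\eta_i,\qquad I_u=p_u+\Big[-\frac{C\eta_t}8,\frac{C\eta_t}8\Big].
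$$

For a letter $s$, the intervals of $us$ and all its extensions lie within $C\eta_t/12$ of $p_{us}$. Hence all the intervals are disjoint.

On $I_u$, set $g^*(x)=(p_{us}-x)/\eta_t$, where $s=\operatorname{sign}(x-p_u)$ and $\operatorname{sign}0=1$. Set $g^*=0$ elsewhere. Since $|g^*|\le C/4$, this drift is produced by $K-1$ common micro-batches with $C$-Lipschitz losses. Give the last micro-batch the constant gradient $\mp C$. The neighboring drifts are then $g^*\pm C/K$.

Put $v_t=\sigma n_t\pm C/K$. If $\theta_t\in I_u$, then $\theta_{t+1}=p_{us}+\eta_tv_t$. This point lies in $I_{us}$ when $|v_t|\le C/32$, and the next letter is then $\operatorname{sign}v_t$.

Write $c=C/\sigma$. Outside an event of probability at most $2Te^{-c^2/8192}$, we have $|v_t|\le C/32$ for all $t<T$. In that case, $\theta_T$ determines the signs of $v_0,\dots,v_{T-1}$.

Choose $T=\lceil e^{c^2/10000}\rceil$ and $K=\lceil c\sqrt T\rceil$, and let $c\to\infty$. The exceptional probability tends to zero. By the central limit theorem,

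$$
T^{-1/2}\sum_{t<T}\operatorname{sign}v_t\ \Longrightarrow\ \mathcal N\big(\pm\sqrt{2/\pi},\,1\big).
$$

The total variation distance between $P_T$ and $P'_T$ thus stays bounded away from zero. By (3), so does $\Gamma/K$. Since $K\ge c\,e^{c^2/20000}$, the claim follows for all large $c$. ∎
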